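# A Short Proof of the Invex-Infine Alternative Theorems and of the Lagrangian Characterization of Proper Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Lee and Kim considered locally Lipschitz vector optimization problems with inequality constraints, equality constraints and a closed geometric constraint in $\mathbb{R}^n$. They showed that, under invex-infineness and a constraint qualification, a feasible point is properly efficient exactly when it minimizes a Lagrangian with positive weights on the objectives. In this paper we derive this result from one elementary separation theorem, which we prove in full. The same theorem yields their three alternative theorems, for invex-infine systems whose maximum function attains its minimum. No multiplier rule, variational principle or nonsmooth chain rule is assumed.

## 1. Introduction

Invexity goes back to Hanson [8], who used it to make the Kuhn–Tucker conditions sufficient for optimality without convexity. A Gordan theorem for nonsmooth invex functions was obtained in [1]. Sach, Lee and Kim [16] introduced infine functions in order to admit equality constraints, and later work [2] carried the notion over to limiting subdifferentials. The central results of [16] are three alternative theorems (Theorems 4.1–4.3 there) and the characterization of properly efficient solutions to which they lead (Theorem 4.4 there).

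In [16] the characterization is reached in several stages. Clarke's multiplier rule [3, 4] and the formula for the subdifferential of a maximum give a Gordan type theorem. That theorem is applied to one auxiliary system for each objective, and the resulting inequalities are added. The other two alternative theorems are proved separately. The multiplier rule, whose proof in [4] uses Ekeland's principle, is a real part of the difficulty: the characterization implies it (Remark 4.2). A shorter proof should therefore not simply quote it.

This paper has three purposes:

1. To prove, from the definitions, a separation theorem for a convex set and the image of a closed set under a locally Lipschitz map.
2. To obtain Theorems 4.1–4.4 of [16] from it, under their original hypotheses, by choosing the convex set. A box gives the three alternative theorems at once, and one of their consistency assumptions turns out to be unnecessary. An open cone in the objective space gives all the positive weights at once.
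3. To give a brief independent proof of the remaining theorem of [16], which compares several descriptions of infineness.

The ingredients have known sources. Minimizing a residual plus a quadratic term is the penalty technique of McShane [12] and of Mordukhovich's metric approximations [13]; a recent account for smooth conic problems is [7]. Our separation theorem is a multiplier rule of a familiar kind, close to the extremal principle [14], and we do not claim it as a new principle. Separation in the image space is the viewpoint of Giannessi [6]. Describing proper efficiency by an enlarged cone is due to Henig [9], and our cone is defined by a Tchebycheff type function, as in [10]. What we contribute is the arrangement of the argument. Since the convex set need not be closed, open or a cone, a single limit passage handles the strict inequalities, the equalities, complementarity and the positivity of the weights.

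Section 2 recalls the few facts that we need. Section 3 contains the separation theorem. The alternative theorems and the characterization of proper efficiency are proved in Section 4. Section 5, on infine functions, is not used elsewhere.

## 2. Preliminaries

Norms are Euclidean, and inequalities between vectors are componentwise. Throughout, $S\subset\mathbb{R}^n$ is closed, $x_0\in S$, and $d_S$ is the distance to $S$. For a locally Lipschitz function $u:\mathbb{R}^n\to\mathbb{R}$, the Clarke derivative and subdifferential are

$$u^0(x_0,v)=\limsup_{x\to x_0,\ t\downarrow0}\frac{u(x+tv)-u(x)}{t},\qquad \partial u(x_0)=\{\xi:\langle\xi,v\rangle\le u^0(x_0,v)\ \ \forall v\}.$$

The Clarke tangent and normal cones to $S$ at $x_0$ are

$$T=\{v:d_S^0(x_0,v)=0\},\qquad N=\{w:\langle w,v\rangle\le0\ \ \forall v\in T\}.$$

We use the following basic facts [4, Chapter 2]. The set $\partial u(x_0)$ is nonempty, compact and convex, with support function $u^0(x_0,\cdot)$. For each real $c$ we have $\partial(cu)(x_0)=c\,\partial u(x_0)$. The set $T$ is a closed convex cone, and hence is the polar of $N$.

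Let $F$ have locally Lipschitz components $F_i$, and let $\lambda$ be any vector. Since upper limits are subadditive,

$$\langle\lambda,F\rangle^0(x_0,v)\le\max\Big\{\langle\xi,v\rangle:\xi\in\sum_i\lambda_i\partial F_i(x_0)\Big\}.\tag{2.1}$$

Also, for a nonempty compact convex set $Q\subset\mathbb{R}^n$,

$$0\in Q+N\iff\max_{\xi\in Q}\langle\xi,v\rangle\ge0\quad\text{for all }v\in T.\tag{2.2}$$

The implication $\Rightarrow$ is the definition of $N$. Conversely, if $0$ lies outside the closed convex set $Q+N$, then $\sup_{z\in Q+N}\langle z,v\rangle<0$ for some $v$. As $N$ is a cone, this $v$ lies in its polar $T$, and $\max_{\xi\in Q}\langle\xi,v\rangle<0$.

## 3. A Separation Theorem

THEOREM 3.1. *Let $F:\mathbb{R}^n\to\mathbb{R}^p$ be locally Lipschitz and let $D\subset\mathbb{R}^p$ be a convex set such that*

$$F(S)\cap D=\emptyset,\qquad F(x_0)\in\operatorname{cl}D.$$

*Then there is $\lambda\ne0$ such that*

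$$\langle\lambda,y\rangle\le\langle\lambda,F(x_0)\rangle\quad\text{for all }y\in\operatorname{cl}D,\tag{3.1}$$

$$0\in\sum_i\lambda_i\partial F_i(x_0)+N.\tag{3.2}$$

*Proof.* Take a dense sequence $w_1,w_2,\dots$ in $D$, and let $D_\nu\subset D$ be the convex hull of its first $\nu$ terms. The function

$$\|F(x)-y\|+\|x-x_0\|^2$$

is continuous and coercive on $S\times D_\nu$, so it has a minimizer $(x_\nu,y_\nu)$ there. The minimum is at most $\operatorname{dist}(F(x_0),D_\nu)$, which tends to $0$. Hence $x_\nu\to x_0$, $r_\nu:=F(x_\nu)-y_\nu\to0$ and $y_\nu\to F(x_0)$. Since $F(S)\cap D=\emptyset$, we have $r_\nu\ne0$. Passing to a subsequence, we may assume that $\lambda^\nu:=r_\nu/\|r_\nu\|$ converges to a unit vector $\lambda$.

First we vary $y$. The point $y_\nu$ is the nearest point of $D_\nu$ to $F(x_\nu)$, so $\langle\lambda^\nu,w_j-y_\nu\rangle\le0$ for $\nu\ge j$. Letting $\nu\to\infty$ and using density gives (3.1).

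Next we vary $x$. Fix $v\in T$ and put $t_\nu=\|r_\nu\|^2$. By the definition of $T$, $d_S(x_\nu+t_\nu v)=o(t_\nu)$, so $S$ contains points $z_\nu=x_\nu+t_\nu v+o(t_\nu)$. Then $\Delta_\nu:=F(z_\nu)-F(x_\nu)=O(t_\nu)$, and $\|z_\nu-x_0\|^2-\|x_\nu-x_0\|^2=o(t_\nu)$ because $x_\nu\to x_0$. We compare $(x_\nu,y_\nu)$ with $(z_\nu,y_\nu)$ and use $2\|r\|\,\|r+\Delta\|\le\|r\|^2+\|r+\Delta\|^2$:

$$\begin{aligned}0&\le\|r_\nu+\Delta_\nu\|-\|r_\nu\|+o(t_\nu)\\&\le\langle\lambda^\nu,\Delta_\nu\rangle+\frac{\|\Delta_\nu\|^2}{2\|r_\nu\|}+o(t_\nu)\\&=\langle\lambda,F(x_\nu+t_\nu v)-F(x_\nu)\rangle+o(t_\nu).\end{aligned}$$

The last line uses $\lambda^\nu\to\lambda$, the Lipschitz property and $\|\Delta_\nu\|^2/\|r_\nu\|=O(t_\nu^{3/2})$. Dividing by $t_\nu$ gives $\langle\lambda,F\rangle^0(x_0,v)\ge0$. This holds for every $v\in T$, so (3.2) follows from (2.1) and (2.2). □

## 4. Alternative Theorems and Properly Efficient Solutions

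Let $I,J,K$ be disjoint finite index sets, not all empty. Let $f=(f_i)_{i\in I}$, $g=(g_j)_{j\in J}$ and $h=(h_k)_{k\in K}$ be locally Lipschitz on $\mathbb{R}^n$, and put $F=(f,g,h)$. For $\lambda=(\alpha,\beta,\gamma)$ write

$$L_\lambda(x)=\langle\lambda,F(x)\rangle=\langle\alpha,f(x)\rangle+\langle\beta,g(x)\rangle+\langle\gamma,h(x)\rangle.$$

Each theorem below specifies active index sets $I_0\subset I$, $J_0\subset J$ and $K_0\subset K$. The next two definitions refer to these sets.

DEFINITION 4.1 [16]. The map $(f_{I_0},g_{J_0};h_{K_0})$ is *invex-infine* on $S$ at $x_0$ if, for every $x\in S$ and every choice of $\xi_i\in\partial F_i(x_0)$ $(i\in I_0\cup J_0\cup K_0)$, some $\eta\in T$ satisfies

$$F_i(x)-F_i(x_0)\ge\langle\xi_i,\eta\rangle\quad(i\in I_0\cup J_0),\qquad F_i(x)-F_i(x_0)=\langle\xi_i,\eta\rangle\quad(i\in K_0).$$

DEFINITION 4.2. A *multiplier* is a vector $\lambda=(\alpha,\beta,\gamma)\ne0$ that satisfies (3.2), has $\alpha\ge0$ and $\beta\ge0$, and vanishes outside $I_0\cup J_0\cup K_0$. *Condition (CQ)* holds at $x_0$ if no multiplier has $\alpha=0$.

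This is the condition (CQ) of [16, Definition 4.1]. Invex-infineness enters only through Hanson's argument [8], which we now recall. For converse statements in the invex case see [11, 15].

LEMMA 4.1. *If $(f_{I_0},g_{J_0};h_{K_0})$ is invex-infine on $S$ at $x_0$ and $\lambda$ is a multiplier, then $x_0$ minimizes $L_\lambda$ on $S$.*

*Proof.* Choose $\xi_i\in\partial F_i(x_0)$ with $-\sum_i\lambda_i\xi_i\in N$. For $x\in S$ and the corresponding $\eta\in T$,

$$L_\lambda(x)-L_\lambda(x_0)\ge\Big\langle\sum_i\lambda_i\xi_i,\eta\Big\rangle\ge0.\qquad\square$$

Consider the system

$$f(x)<0,\quad g(x)\le0,\quad h(x)=0,\quad x\in S,\tag{4.1}$$

and let $s(x)$ be the largest of the numbers $f_i(x)$, $g_j(x)$, $|h_k(x)|$.

THEOREM 4.1. *Suppose that $s$ attains its minimum $\delta$ on $S$ at $x_0$. Let $I_0,J_0,K_0$ consist of the indices at which $f_i(x_0)$, $g_j(x_0)$, $|h_k(x_0)|$, respectively, equal $\delta$. Suppose that $(f_{I_0},g_{J_0};h_{K_0})$ is invex-infine on $S$ at $x_0$. If (4.1) has no solution, then $\delta\ge0$ and there is a multiplier $\lambda$ such that*

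$$L_\lambda(x)\ge\delta\sum_i|\lambda_i|\quad\text{for all }x\in S.$$

*Proof.* If $\delta<0$, then $K=\emptyset$ and $x_0$ solves (4.1). So $\delta\ge0$. Put

$$D=\begin{cases}\{(a,b,c):a_i<\delta,\ b_j<\delta,\ |c_k|<\delta\ \text{ for all }i,j,k\}&\text{if }\delta>0,\\ \{(a,b,c):a<0,\ b<0,\ c=0\}&\text{if }\delta=0.\end{cases}$$

The set $F(S)$ misses $D$, in the first case because $\delta$ is the minimum of $s$, and in the second because (4.1) has no solution. In both cases $\operatorname{cl}D$ is the box $a_i\le\delta$, $b_j\le\delta$, $|c_k|\le\delta$, which contains $F(x_0)$.

Take $\lambda$ from Theorem 3.1. By (3.1), the function $\langle\lambda,\cdot\rangle$ attains its maximum over this box at $F(x_0)$. Varying one coordinate at a time shows that $\alpha\ge0$ and $\beta\ge0$, that $\lambda$ vanishes at the inactive indices, and that $L_\lambda(x_0)=\delta\sum_i|\lambda_i|$. Thus $\lambda$ is a multiplier, and Lemma 4.1 applies. □

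COROLLARY 4.1. *Suppose that $s$ attains its minimum on $S$ at $x_0$ and that $(f_{I_0},g_{J_0};h_{K_0})$ is invex-infine on $S$ at $x_0$, with the active sets of Theorem 4.1.*

1. *If $I=\emptyset$, then either (4.1) has a solution, or there are $\beta\ge0$, $\gamma$ and $\epsilon>0$ such that $\langle\beta,g(x)\rangle+\langle\gamma,h(x)\rangle>\epsilon$ for all $x\in S$, but not both.*
2. *If (CQ) holds at $x_0$, then either (4.1) has a solution, or there is $\lambda=(\alpha,\beta,\gamma)$ with $\alpha\ge0$, $\alpha\ne0$ and $\beta\ge0$ such that $L_\lambda(x)\ge0$ for all $x\in S$, but not both.*

*Proof.* In each case a solution of (4.1) violates the second alternative. If there is no solution, take $\lambda$ from Theorem 4.1. In case 1 we have $\delta>0$, since otherwise $x_0$ would solve (4.1), and we put $\epsilon=\frac12\delta\sum_i|\lambda_i|$. In case 2, (CQ) gives $\alpha\ne0$. □

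REMARK 4.1. Statement 1 is [16, Theorem 4.1]. Statement 2 is [16, Theorem 4.2], without the assumption made there that $f\le0$, $g\le0$, $h=0$ has a solution in $S$. When $J=K=\emptyset$, condition (CQ) is automatic, and statement 2 is [16, Theorem 4.3].

Now let $I=\{1,\dots,m\}$ with $m\ge1$, and consider the problem

$$\text{(VOP)}\qquad\text{Minimize }f(x)\quad\text{subject to }x\in S_1:=\{x\in S:g(x)\le0,\ h(x)=0\}.$$

DEFINITION 4.3 [5]. A point $x_0\in S_1$ is *efficient* if no $x\in S_1$ satisfies $f(x)\le f(x_0)$ and $f(x)\ne f(x_0)$. It is *properly efficient* if, in addition, there is $M>0$ with the following property: whenever $x\in S_1$ and $f_i(x)<f_i(x_0)$, some index $i'$ satisfies $f_{i'}(x)>f_{i'}(x_0)$ and

$$f_i(x_0)-f_i(x)\le M\big(f_{i'}(x)-f_{i'}(x_0)\big).$$

The next result is [16, Theorem 4.4]. Its proof does not use Theorem 4.1.

THEOREM 4.2. *Let $x_0\in S_1$, $I_0=I$, $J_0=\{j:g_j(x_0)=0\}$ and $K_0=K$. Suppose that $(f,g_{J_0};h)$ is invex-infine on $S$ at $x_0$ and that (CQ) holds at $x_0$. Then $x_0$ is a properly efficient solution of (VOP) if and only if there are $\alpha_i>0$ $(i\in I)$, $\beta_j\ge0$ $(j\in J_0)$ and $\gamma_k\in\mathbb{R}$ $(k\in K)$ such that $x_0$ minimizes*

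$$\sum_{i\in I}\alpha_if_i(x)+\sum_{j\in J_0}\beta_jg_j(x)+\sum_{k\in K}\gamma_kh_k(x)$$

*over $x\in S$.*

*Proof.* Subtracting constants, we may assume $f(x_0)=0$. Proper efficiency then says that, for $x\in S_1$, each negative $f_i(x)$ satisfies $-f_i(x)\le M\max_{i'}f_{i'}(x)$. In other words, for some $M>0$,

$$\min_if_i(x)+M\max_if_i(x)\ge0\quad\text{for all }x\in S_1.\tag{4.2}$$

Suppose that (4.2) holds, and put

$$A=\Big\{a\in\mathbb{R}^m:\sum_ia_i+mM\max_ia_i<0\Big\},\qquad D=A\times\{b:b\le0\}\times\{0\}.$$

The set $A$ is open and convex, its closure contains $0$, and it contains the negative $-e_i$ of each unit coordinate vector. Since $\sum_ia_i\ge m\min_ia_i$, (4.2) shows that $F(S)$ misses $D$. Moreover, $F(x_0)=(0,g(x_0),0)\in\operatorname{cl}D$. Theorem 3.1 gives $\lambda=(\alpha,\beta,\gamma)\ne0$ satisfying (3.2) and

$$\langle\alpha,a\rangle+\langle\beta,b-g(x_0)\rangle\le0\quad\text{for all }a\in\operatorname{cl}A,\ b\le0.$$

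Taking $a=0$ shows that $\beta\ge0$ and that $\beta_j=0$ for $j\notin J_0$. Taking $b=g(x_0)$ shows that $\langle\alpha,\cdot\rangle\le0$ on $A$, so $\alpha\ge0$. Thus $\lambda$ is a multiplier, and $\alpha\ne0$ by (CQ). A nonzero linear function that is nonpositive on an open set is negative there. Hence $\alpha_i=-\langle\alpha,-e_i\rangle>0$ for every $i$. By Lemma 4.1, $x_0$ minimizes $L_\lambda$ on $S$.

For the converse we follow Geoffrion [5]. Given the weights, extend $\beta$ by zero, scale $\lambda$ so that $\sum_i\alpha_i=1$, and put $\theta=\min_i\alpha_i$. For $x\in S_1$,

$$0=L_\lambda(x_0)\le L_\lambda(x)\le\langle\alpha,f(x)\rangle\le\theta\min_if_i(x)+(1-\theta)\max_if_i(x).$$

In particular $\max_if_i(x)\ge0$, and (4.2) follows with $M=1/\theta$. □

REMARK 4.2. Theorem 4.2 contains the Fritz John rule for Lipschitz problems, which is why we proved Theorem 3.1 instead of quoting that rule. Let $m=1$, let $x_0$ minimize $f$ on $S_1$, and suppose that no multiplier exists. Then (CQ) holds. For any choice of subgradients $\xi_i$, consider the convex cone of all vectors

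$$\big(\langle\xi_i,\eta\rangle+c_i\big)_{i\in I\cup J_0\cup K},\qquad\eta\in T,\quad c_i\ge0\ \ (i\in I\cup J_0),\quad c_i=0\ \ (i\in K).$$

If it were not the whole space, it would lie in a half-space $\langle\lambda,\cdot\rangle\ge0$ with $\lambda\neq0$, and $\lambda$, extended by zero, would be a multiplier. So it is the whole space, and invex-infineness holds. By Theorem 4.2, $x_0$ minimizes some $L_\lambda$ on $S$. Fermat's rule $0\in\partial L_\lambda(x_0)+N$ [4, p. 52] and (2.1) now make $\lambda$ a multiplier, a contradiction.

## 5. Infine Functions

Let $u:\mathbb{R}^n\to\mathbb{R}$ be locally Lipschitz. Following [16], $u$ is *infine* on $S$ at $x_0$ if for all $x\in S$ and $\xi\in\partial u(x_0)$ some $\eta\in T$ satisfies $u(x)-u(x_0)=\langle\xi,\eta\rangle$. A map $(u_i)$ is *pseudoinvex* on $S$ at $x_0$ if for all $x\in S$ and $\xi_i\in\partial u_i(x_0)$ some $\eta\in T$ satisfies $\langle\xi_i,\eta\rangle<0$ for each $i$ with $u_i(x)<u_i(x_0)$. Theorem 3.1 of [16] compares the following conditions, all understood on $S$ at $x_0$:

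- (a) $u$ is infine.
- (b) If $0\in\partial u(x_0)+N-N$, then $u$ is constant on $S$.
- (c) If $0\in(\partial u(x_0)+N)\cup(\partial u(x_0)-N)$, then $u$ is constant on $S$.
- (d) $-u$ is pseudoinvex, and for each $x\in S$ some $v\in T$ satisfies $u(x)-u(x_0)=u^0(x_0,v)$.
- (e) Condition (d) holds with $-u$ in place of $u$.
- (g) $(u,-u)$ is pseudoinvex.

The following statement contains that theorem.

THEOREM 5.1. *We always have* (b) $\Rightarrow$ (c) $\Rightarrow$ (a) $\Leftrightarrow$ (d) $\Leftrightarrow$ (e) $\Leftrightarrow$ (g). *If $T$ is a subspace, all six conditions are equivalent.*

*Proof.* Let $\Sigma\subset\{1,-1\}$ be the set of nonzero signs taken by $u-u(x_0)$ on $S$, and consider the condition

$$\sigma\,\partial u(x_0)\cap N=\emptyset\quad\text{for each }\sigma\in\Sigma.\tag{5.1}$$

Points $x$ with $u(x)=u(x_0)$ impose nothing in (a), (d) or (g). Let $u(x)-u(x_0)$ have sign $\sigma$. Since $T$ is a cone, both (a) and (g) ask at $x$ that each $\xi\in\partial u(x_0)$ admit $\eta\in T$ with $\sigma\langle\xi,\eta\rangle>0$. This means $\sigma\xi\notin N$. So (a) and (g) are each equivalent to (5.1).

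Likewise, pseudoinvexity of $-u$ is the case $\sigma=1$ of (5.1). By homogeneity, the equation in (d) asks for $v\in T$ with $\sigma u^0(x_0,v)>0$. For $\sigma=1$ this follows from that case of (5.1). For $\sigma=-1$ it is equivalent, by (2.2), to the case $\sigma=-1$ of (5.1). Thus (d) is equivalent to (5.1). So is (e), because (5.1) is unchanged when $u$ is replaced by $-u$.

The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (5.1) are immediate. If $T$ is a subspace, then $N-N=N=-N$. In that case $0\in\partial u(x_0)+N-N$ and (5.1) force $\Sigma=\emptyset$, which proves (b). □
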